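# Scaling Average-Linkage by Merging Whole Buckets: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-linkage is a standard hierarchical clustering method whose exact implementations take quadratic time. Lavastida, Lu, Moseley and Wang (2021) showed that clusters can be mapped to sparse vectors that preserve average distances up to a constant. From this they obtained a constant-factor approximation of average-linkage in time $\tilde O(dn^{1+\rho})$, for any $\rho>0$ and any $\ell_p$ norm with $p\in[1,2]$.

This paper gives short proofs of both results. The embedding bound follows directly from Jensen's inequality, which also lowers the Euclidean distortion from $5\sqrt3$ to $3\sqrt3$. The clustering algorithm repeats one operation: hash the clusters and merge each bucket. Its analysis consists of one expectation and a union bound, and it uses no near neighbor data structure.

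**Keywords:** Hierarchical Clustering, Average-linkage, Locality-Sensitive Hashing

## 1. Introduction

A hierarchical clustering arranges $n$ data points as the leaves of a tree whose internal nodes are clusters. *Average-linkage* builds the tree from the bottom. It starts with singletons and keeps merging the two clusters whose points are closest on average.

**Scalability of Average-Linkage:** To beat quadratic time, one allows any merge whose average distance is within a constant factor of the current minimum. Lavastida et al. (2021), abbreviated LLMW below, solve this relaxed problem for points in $\mathbb R^d$ in two steps. Their Theorem 1 embeds clusters as sparse vectors with constant distortion. Their Theorem 9 combines the embedding with locality-sensitive hashing (LSH) to build the tree in time $\tilde O(dn^{1+\rho})$.

**Research Challenges:** Most of the work in LLMW goes into deciding what to merge inside a hash bucket. When all buckets are small, they simulate average-linkage on estimated distances. Otherwise they switch to a second merging procedure built on approximate near neighbor (ANN) search. The two branches have different measures of progress. Their analysis takes eight lemmas, three auxiliary theorems, the ANN theorem and a Chernoff bound. The embedding has its own chain of lemmas, which passes through the geometric median. We ask how much of this is needed.

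**Results:** We prove both guarantees without assuming any lemma of LLMW.

- The embedding of LLMW has distortion at most $3\sqrt3$ in $\ell_2$. The same few lines give their bound $5\cdot3^{1-1/p}$, or better, for every $p\in[1,\infty]$ (Theorem 1).
- For every $p\in[1,2]$ and $\rho\in(0,1)$, average-linkage can be $O(1/\rho)$-approximated with high probability in time $\tilde O(dn^{1+\rho})$ (Theorem 3). The space is $\tilde O(dn)$, compared with $\tilde O(dn^{1+\rho})$ in LLMW. The only outside facts used are basic properties of $p$-stable distributions.

Theorem 3 uses a simpler algorithm than that of LLMW. Appendix A shows that the same counting argument also gives a short analysis of their original algorithm.

**The Technique - Merging Whole Buckets:** We make the hash so selective that distant clusters, with high probability, never collide. Then there is nothing to decide inside a bucket, and all of it can be merged. A close pair now collides with probability only about $n^{-\rho}$. However, merging never increases the number of close pairs, so $O(n^\rho\log n)$ rounds remove them all. The time budget allows every round to recompute the embedding from scratch.

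**Paper Organization:** Section 2 gives definitions. Section 3 analyzes the embedding, and Section 4 turns it into a hash for clusters. Section 5 states and analyzes the algorithm. These sections are the complete proof and do not depend on the appendix.

**Related Work:** The closest work is LLMW. The embedding, its combination with LSH and the schedule of thresholds are taken from their paper. So is the observation that merging cannot increase the number of close pairs (their Lemma 21). Our contributions are the direct bound on the deviation terms and the observation that, once whole buckets are merged, the count of close pairs is the only measure of progress needed.

The hash functions are those of Datar et al. (2004), concatenated as in Indyk and Motwani (1998). Using LSH to obtain buckets of small diameter, and then connecting each bucket wholesale, is familiar from the spanners of Har-Peled et al. (2013). LSH was applied to single-linkage by Koga et al. (2007) and to average-linkage by Cochez and Mou (2015). Schneider and Vlachos (2014) use centroids and variances for average squared distance.

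Abboud et al. (2019) and Moseley et al. (2021) obtain subquadratic average-linkage algorithms from ANN queries, for $\ell_1$ and for general metrics respectively. Bateni et al. (2024) point out that the former needs an ANN structure that tolerates adaptive updates, and they supply one. That issue does not arise here, because each hash function is used once.

## 2. Preliminaries

**Notation:** The input is a set $S\subset\mathbb R^d$ of $n\ge2$ points, and $\|\cdot\|$ is the $\ell_p$ norm in any dimension. A *clustering* is a partition of $S$. The centroid and the deviation of a cluster $A$ are
$$\mu(A):=\frac1{|A|}\sum_{x\in A}x,\qquad \mathrm{Dev}(A):=\frac1{|A|}\sum_{x\in A}\|x-\mu(A)\|.$$
The notation $\tilde O(\cdot)$ hides powers of $\log n$. The parameters $p,\rho,c,\epsilon$ are constants.

**Average-Linkage:** For disjoint clusters let $\mathrm{Avg}(A,B):=\frac1{|A||B|}\sum_{x\in A,\,y\in B}\|x-y\|$. Suppose $A$ is partitioned into sets $A_i$ and $B$ into sets $B_j$. Then $\mathrm{Avg}(A,B)$ is the mean of the numbers $\mathrm{Avg}(A_i,B_j)$ with weights $|A_i||B_j|$, so
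$$\min_{i,j}\mathrm{Avg}(A_i,B_j)\le\mathrm{Avg}(A,B)\le\max_{i,j}\mathrm{Avg}(A_i,B_j).\tag{1}$$

**Approximate Average-Linkage:** An algorithm is *$\beta$-approximate* if, whenever it merges $A$ and $B$, the value $\mathrm{Avg}(A,B)$ is at most $\beta$ times the smallest average distance between two current clusters.

**Cluster Embeddings:** A map $\phi$ from a clustering to $\mathbb R^{d'}$ has *distortion* $\alpha$ if all distinct clusters $A,B$ satisfy
$$\mathrm{Avg}(A,B)\le\|\phi(A)-\phi(B)\|\le\alpha\,\mathrm{Avg}(A,B).$$
It is *$s$-sparse* if every image has at most $s$ nonzero coordinates.

**Stable Distributions:** For each $p\in[1,2]$ there is a real random variable $Z$ with the following property. If the coordinates of $g$ are independent copies of $Z$, then $\langle g,v\rangle$ is distributed as $\|v\|Z$ for every vector $v$. For $p=1$, $Z$ is standard Cauchy. For $p>1$, we have $0<\mathbb E|Z|<\infty$ (Zolotarev, 1986). One can sample $Z$ in constant time (Chambers et al., 1976).

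**Technical Assumptions:** As in LLMW, the clustering algorithm assumes that distances between input points have been scaled to lie in $[1,\Delta]$, where $\Delta=\mathrm{poly}(n)$. Operations on real numbers have unit cost.

## 3. Sparse Cluster Embeddings for Average Distance

The following theorem contains Theorems 1 and 27 of LLMW.

**Theorem 1** *Let $p\in[1,\infty]$. Every clustering $\mathcal C$ has a $(d+1)$-sparse embedding $\phi:\mathcal C\to\mathbb R^{d+|\mathcal C|}$ with distortion*
$$\alpha:=3^{1-1/p}\,\|(1,2,2)\|\le5\cdot3^{1-1/p}.$$
*In particular, $\alpha=3\sqrt3$ when $p=2$.*

**Constructing the Embedding:** We use the map of LLMW. Number the clusters $C_1,C_2,\dots$, let $e_i$ be the $i$th unit vector of $\mathbb R^{|\mathcal C|}$, and set
$$\phi(C_i):=3^{1-1/p}\big(\mu(C_i),\ \mathrm{Dev}(C_i)\,e_i\big).$$
This vector is $(d+1)$-sparse. It depends on no other cluster and takes $O(d|C_i|)$ time to compute.

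**Proof of Theorem 1** Let $x$ and $y$ be independent uniform points of two distinct clusters $A$ and $B$. Write
$$D=\mathrm{Avg}(A,B),\quad m=\|\mu(A)-\mu(B)\|,\quad a=\mathrm{Dev}(A),\quad b=\mathrm{Dev}(B).$$
Jensen's inequality, applied first to $x$ and then to $y$, gives
$$m\le\mathbb E\|x-\mu(B)\|\le\mathbb E\|x-y\|=D.$$
Hence $a\le\mathbb E\|x-\mu(B)\|+m\le2D$, and likewise $b\le2D$. The triangle inequality along $x,\mu(A),\mu(B),y$, followed by Hölder's inequality and these three bounds, gives
$$D\le m+a+b\le3^{1-1/p}\|(m,a,b)\|\le\alpha D.$$
The third expression equals $\|\phi(A)-\phi(B)\|$. ∎

## 4. Near Cluster Search by Hashing

We find near clusters by hashing their embeddings. The next lemma is the standard $p$-stable scheme, tuned so that distant clusters almost never collide.

**Lemma 2** *Fix $p\in[1,2]$, $\rho\in(0,1)$ and $c>4/\rho$. Given a clustering $\mathcal C$ and a threshold $\delta>0$, one can split $\mathcal C$ into random buckets in time $\tilde O(dn)$ so that, for distinct $A,B\in\mathcal C$:*

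*(i) if $\mathrm{Avg}(A,B)\le\delta$, they share a bucket with probability at least $n^{-\rho}/2$;*

*(ii) if $\mathrm{Avg}(A,B)>c\alpha\delta$, they share a bucket with probability at most $n^{-4}$.*

**Proof** Let $g$ have independent $p$-stable coordinates and let $u$ be uniform in $[0,1]$. For a constant $\tau>0$ chosen below, put
$$h(v):=\Big\lfloor\frac{\tau\langle g,v\rangle}{\alpha\delta}+u\Big\rfloor .$$
Averaging over $u$ and then over $g$ shows that two vectors at distance $s\alpha\delta$ collide with probability $q(s\tau)$, where
$$q(t):=1-\mathbb E\min\{1,t|Z|\}.$$
The function $q$ is nonincreasing. As $t\to0$, we have $1-q(t)\sim t\,\mathbb E|Z|$ if $p>1$. If $p=1$, then
$$1-q(t)=\tfrac t\pi\ln(1+t^{-2})+\tfrac2\pi\arctan t\sim\tfrac{2t}\pi\ln\tfrac1t .$$
In both cases $\ln q(ct)/\ln q(t)\to c>4/\rho$. So we can fix $\tau$ with $\frac12\le q(\tau)<1$ and $q(c\tau)\le q(\tau)^{4/\rho}$.

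Let $k=O(\log n)$ be the least integer with $q(\tau)^k\le n^{-\rho}$. Draw $k$ independent copies of $h$, and put two clusters in the same bucket when every copy agrees on their embeddings. By Theorem 1, a pair as in (i) has embedded distance at most $\alpha\delta$, so it collides with probability at least $q(\tau)^k\ge n^{-\rho}/2$. A pair as in (ii) has embedded distance more than $c\alpha\delta$, so it collides with probability at most $q(c\tau)^k\le n^{-4}$.

Embedding all clusters takes $O(dn)$ time. By sparsity, drawing and evaluating the hash functions takes $O(dnk)$. Sorting the hash values into buckets takes $O(nk\log n)$. ∎

## 5. Fast Approximate Average-Linkage

The algorithm has one *phase* for each threshold, and each phase has $T:=\lceil8n^\rho\ln n\rceil$ *rounds*. Let $J=O(\log n)$ be the least positive integer with $(1+\epsilon)^J\ge\Delta$.

**Algorithm 1** Average-Linkage by Merging Buckets

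```
C ← {{x} : x ∈ S}
for δ = (1+ε), (1+ε)^2, ..., (1+ε)^J do
    repeat T times
        split C into buckets by Lemma 2, using fresh randomness
        merge each bucket into one cluster, two clusters at a time, in any order
return the tree of merges
```

**Theorem 3** *Fix $p\in[1,2]$, $\rho\in(0,1)$, $c>4/\rho$ and $\epsilon>0$. Algorithm 1 runs in time $\tilde O(dn^{1+\rho})$ and space $\tilde O(dn)$. With probability $1-O(1/n)$, it returns a complete hierarchical clustering tree and is $(1+\epsilon)c\alpha$-approximate for average-linkage.*

In the phase with threshold $\delta$, call a pair of distinct clusters *close* if their average distance is at most $\delta$.

**Lemma 4** *If a round starts from a clustering with $N$ close pairs, then the expected number of close pairs after it is at most $(1-n^{-\rho}/2)N$.*

**Proof** The new clusters are the unions of the buckets. If two of them are close, then by (1) some old close pair has one member in each of the two buckets. Different pairs of buckets give different old pairs. So the number of new close pairs is at most the number of old close pairs that the hash separated. Now apply Lemma 2(i) to each old close pair. ∎

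**Proof of Theorem 3**

*Running time.* There are $JT=\tilde O(n^\rho)$ rounds, each taking $\tilde O(dn)$ time and space. Only the clustering and the tree are kept between rounds.

*Approximation and correctness.* By Lemma 4, the expected number of close pairs at the end of a phase is at most $n^2(1-n^{-\rho}/2)^T\le n^{-2}$. By Lemma 2(ii), whatever the earlier rounds did, a round puts some pair with average distance above $c\alpha\delta$ into one bucket with probability at most $n^2\cdot n^{-4}$. Therefore, except with probability $(J+JT)n^{-2}=O(1/n)$, both of the following hold:

(a) Every phase ends with no close pair.

(b) Any two clusters that share a bucket have average distance at most $c\alpha\delta$.

Assume (a) and (b), and consider the phase with threshold $\delta$. When it starts, all average distances are at least $\delta/(1+\epsilon)$. This holds for the first phase because distances are at least $1$, and for later phases by (a). By (1), it remains true after every merge.

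Each merge of the phase joins two unions of clusters from one bucket. By (b) and (1), their average distance is at most $c\alpha\delta$. The merge is therefore $(1+\epsilon)c\alpha$-approximate.

Finally, the last threshold is at least $\Delta$, so every pair of clusters is close in the last phase. By (a), only one cluster remains. ∎

**The Constants:** LLMW obtain the ratio $4c'\alpha'(1+\epsilon)$, where $\alpha'=5\cdot3^{1-1/p}$ and $c'$ is the ANN approximation factor. The bound of Datar et al. (2004) on the exponent is essentially $1/c'$, which makes this ratio about $4\alpha'/\rho$. Theorem 3 gives any ratio above $4\alpha/\rho$, and $\alpha\le\alpha'$. For a failure probability of $O(n^{-K})$, replace $4$ by $K+3$ in Lemma 2 and in the condition on $c$, and replace $8$ by $2(K+3)$ in $T$.

## 6. Conclusions and Future Work

Near-linear time approximate average-linkage rests on two convexity facts. Jensen's inequality shows that a centroid and a deviation summarize a cluster. Inequality (1) shows that merging a bucket is safe and cannot increase the number of close pairs.

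We have not tested Algorithm 1 experimentally. It uses $\tilde O(n^\rho)$ light rounds where LLMW use $O(\log^2n)$ heavier ones, and it would be interesting to compare the two in practice.

## References

A. Abboud, V. Cohen-Addad, and H. Houdrouge. Subquadratic high-dimensional hierarchical clustering. In *NeurIPS*, 2019.

M. Bateni, L. Dhulipala, W. Fletcher, K. N. Gowda, D. E. Hershkowitz, R. Jayaram, and J. Łącki. Efficient centroid-linkage clustering. In *NeurIPS*, 2024. arXiv:2406.05066.

J. M. Chambers, C. L. Mallows, and B. W. Stuck. A method for simulating stable random variables. *J. Amer. Statist. Assoc.*, 71:340–344, 1976.

M. Cochez and H. Mou. Twister tries: Approximate hierarchical agglomerative clustering for average distance in linear time. In *SIGMOD*, 2015.

M. Datar, N. Immorlica, P. Indyk, and V. S. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. In *SoCG*, pages 253–262, 2004.

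S. Har-Peled, P. Indyk, and A. Sidiropoulos. Euclidean spanners in high dimensions. In *SODA*, 2013.

P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *STOC*, 1998.

H. Koga, T. Ishibashi, and T. Watanabe. Fast agglomerative hierarchical clustering algorithm using locality-sensitive hashing. *Knowl. Inf. Syst.*, 12(1):25–53, 2007.

T. Lavastida, K. Lu, B. Moseley, and Y. Wang. Scaling average-linkage via sparse cluster embeddings. In *ACML*, PMLR 157:1429–1444, 2021.

B. Moseley, S. Vassilvitskii, and Y. Wang. Hierarchical clustering in general metric spaces using approximate nearest neighbors. In *AISTATS*, PMLR 130:2440–2448, 2021.

J. Schneider and M. Vlachos. On randomly projected hierarchical clustering with guarantees. arXiv:1401.5814, 2014.

V. M. Zolotarev. *One-Dimensional Stable Distributions*. American Mathematical Society, 1986.

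## Appendix A. Analysis of the Original Algorithm

Theorem 9 of LLMW is phrased for their own two-branch algorithm. This appendix proves it in that form, using one potential function for both branches.

### A.1. The Algorithm

Now let $c>1$ be any constant and let $\alpha$ be any constant at least the distortion in Theorem 1. At threshold $\delta$, a single hash function $h$ from Section 4, with any fixed $\tau$, has collision probability at least $p_1=q(\tau)$ within distance $\alpha\delta$. Beyond distance $c\alpha\delta$ the probability is at most $p_2=q(c\tau)$. Put $\rho=\ln(1/p_1)/\ln(1/p_2)$.

The algorithm calls the ANN theorem (Indyk and Motwani, 1998; Datar et al., 2004, Theorem 1) in the following form. Given at most $n$ vectors, $\tilde O(n^{1+\rho})$ hash evaluations and distance computations suffice to return, for each vector, either nothing or another vector within distance $c\alpha\delta$. With probability at least $1-n^{-2}$, every vector that has another within distance $\alpha\delta$ receives an answer. (To exclude the query itself, search for each bit of its index among the vectors whose index differs in that bit.)

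Each phase starts with all clusters *active* and runs $\lceil(10/p_1)\ln n\rceil$ rounds. A round embeds the active clusters, hashes them with one function $h$, and takes one of two branches.

- **Local merging** is used if every bucket has $O(n^\rho)$ clusters. Run average-linkage in each bucket on estimated distances, until all estimates in the bucket exceed $\alpha\delta$. The estimates start as the embedded distances and are updated by size-weighted averaging.
- **Robust merging** is used otherwise. Join each active cluster by an edge to its ANN answer. Deactivate isolated clusters for the rest of the phase. Scan the others, skipping any already merged in this round. A scanned cluster with unmerged neighbors becomes a *core* and absorbs them all. A scanned cluster with none joins the cluster containing one of its neighbors.

This description makes explicit three conventions that the printed pseudocode needs. A query does not return itself, the scan skips merged clusters, and both active and inactive clusters pass to the next phase.

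**Theorem 5** *This algorithm runs in time $\tilde O(dn^{1+\rho})$. With probability $1-O(1/n)$, it returns a complete tree and is $4(1+\epsilon)c\alpha$-approximate.*

### A.2. Proof of Theorem 5

*Running time.* There are $O(\log^2n)$ rounds. Local merging on buckets $B_i$ costs $\tilde O(dn+d\sum_i|B_i|^2)=\tilde O(dn^{1+\rho})$. Robust merging has the same bound, by the ANN theorem and sparsity.

*Merges are short.* In local merging, the estimates and the true averages obey the same update rule. Each estimate therefore stays between $\mathrm{Avg}$ and $\alpha\,\mathrm{Avg}$. So every merge has average distance at most $\alpha\delta$, and no close pair survives inside a bucket.

In robust merging, suppose a scanned cluster $A$ has no unmerged neighbor. Each of its neighbors was absorbed by a core, since a neighbor that was still unmerged at its own turn would have absorbed $A$. Hence all parts of a new cluster lie within two edges of its core, and so within embedded distance $4c\alpha\delta$ of each other. By Theorem 1 and (1), every merge has average distance at most $4c\alpha\delta$.

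*Close pairs disappear.* At the start of a round, let $M$ be the number of active clusters and $N$ the number of close pairs among them. Let $L\le N$ be the number of these pairs that collide under $h$, so that $\mathbb EL\ge p_1N$. Write $M',N'$ for the counts after the round.

By (1), each new close pair contains an old one, and different new pairs contain different old pairs. Local merging therefore gives $N'\le N-L$ and $M'\le M$. Robust merging gives $N'\le N$, and also $M'\le M/2$ because every active cluster is merged or deactivated. In both cases $N'M'\le(N-L/2)M$, so
$$\mathbb E[N'M']\le(1-p_1/2)\,NM.$$
Since $NM\le n^3$, a phase ends with $N=0$ except with probability $n^{-2}$.

If the ANN calls succeed, a cluster is close to no active cluster when it is deactivated, and (1) preserves this. So with probability $1-O(1/n)$, every phase ends with no close pair at all. This is statement (a) of Section 5. As shown there, it implies that the tree is complete and that all average distances during a phase are at least $\delta/(1+\epsilon)$. Every merge has average distance at most $4c\alpha\delta$, which gives the stated ratio. ∎
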